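# Exact Learning Curves for Jointly Rich Transfer in Nonlinear Two-Layer Infinite Width Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve pretraining followed by full fine-tuning in infinitely wide two-layer networks with a nonlinear activation $\phi$. Both layers follow gradient flow on the squared loss from Gaussian initialization, and each sample size is proportional to the input dimension $D$. We assume a smooth centered activation with a nonzero linear component, Gaussian inputs, and centered single-index labels. The feature learning strengths have fixed ratios and lie in the window $D^{-1/2}\ll\gamma\ll D^{1/2}$, which contains $\mu$P. Each task is trained to an arbitrarily small tolerance, or to exact interpolation if $\phi'$ is bounded away from zero. We prove that the weights develop a diverging spike while the predictor stays asymptotically linear. On each task the predictor is a ridge estimator, with a penalty set by $\phi$, centered at an explicit multiple of the previous predictor. For isotropic inputs this gives the downstream test loss in closed form, as a function of both sample sizes, the task alignment and the ratio of the two strengths. The formula determines the boundary of negative transfer and the optimal fine-tuning strength.

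## 1 Introduction

Whether a pretrained network beats one trained from scratch depends on the two sample sizes, on the alignment of the tasks, and on the feature learning strengths $\gamma_1,\gamma_2$ of the two stages. Lauditi, Bordelon and Pehlevan (2025) study this dependence at infinite width in the mean-field ($\mu$P) parameterization. For nonlinear two-layer networks that learn features on both tasks, the *jointly rich* setting, they derive dynamical mean field equations on a fixed dataset and integrate them numerically. They point out that these equations do not provide a data-averaged test loss. Their explicit learning curves concern linear networks whose features are frozen after pretraining.

We solve the nonlinear, jointly rich equations in the proportional limit. The solution covers the run from random initialization to small training error, with every sample reused throughout. Under the assumptions of Section 2.1, our contributions are as follows.

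- We reduce any fixed sequence of tasks to a recursion with one ridge regression and one quadratic equation per task. It gives the predictor and the leading part of the weight covariance, and it allows anisotropic inputs (Result 1).
- For two tasks with isotropic inputs, we average over both datasets and obtain the test loss in closed form (Result 2).
- When the pretrained output is carried over, we find the exact threshold for negative transfer and the optimal $\gamma_2/\gamma_1$. A small enough source dataset hurts even if the two tasks are identical (Result 3).
- When the output is reset between positively aligned tasks, we prove that feature learning helps on a data-poor target. With $\nu_2D$ target samples and small $\nu_2$, the gain from pretraining is of order $\sqrt{\nu_2}$ at the best $\gamma_2$ and of order $\nu_2$ in the lazy limit (Result 4).

### 1.1 Related Works

**Fine-Tuning in Linear Networks.** Azulay et al. (2021) characterize the interpolator selected by a balanced two-layer linear network. Shachaf et al. (2021) extend this to any depth and show that fine-tuning rescales the part of the source predictor that the target data do not see. Both assume balance and convergence. The algebra of our recursion is theirs, in a different inner product. Our contribution is to prove that a nonlinear network with unit Gaussian initialization follows such a flow and reaches small loss. Anguita et al. (2026) analyze pretraining and fine-tuning in diagonal linear networks. Atanasov et al. (2022) show that early alignment can lead rich training to a kernel predictor.

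**Nonlinear Networks in High Dimension.** At proportional sample size, inner-product kernels act as a linear kernel plus a ridge (El Karoui, 2010). Montanari and Zhong (2022) establish this for first-layer tangent features, which give the penalty that we find. Hu et al. (2020) prove linear behavior early in kernel-regime training. With feature learning, sharp descriptions exist after one or two gradient steps (Ba et al., 2022; Cui et al., 2024; Moniri and Hassani, 2026). Rigorous mean field equations describe bounded times and widths (Celentano et al., 2021). Montanari and Urbani (2025) reach interpolation in another scaling, using a Gaussian surrogate and nonrigorous asymptotics. We know of no earlier closed-form test loss for our setting, even for a single task.

**Convergence in the Mean-Field Limit.** Chizat and Bach (2018) give conditions under which a limit of the flow is globally optimal. Chen et al. (2022) obtain a linear rate for shallow networks with linearly independent inputs. We allow more samples than dimensions and identify the limit.

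**Transfer in Nonlinear Networks.** Ingrosso et al. (2025) treat Bayesian networks at equilibrium. Boursier and Flammarion (2026) prove that two-timescale fine-tuning of a ReLU network learns a new neuron. Neither gives the learning curve of plain gradient flow through both stages.

## 2 Model and Transfer Learning Definitions

The network computes
$$F(x)=\big\langle a\,\phi(w\cdot x/\sqrt D)\big\rangle ,$$
where $\langle\cdot\rangle$ averages over neurons, labeled by their initial weights $(a_0,w_0)\sim\mathcal N(0,I_{D+1})$. It is trained on tasks $\mathcal T_1,\dots,\mathcal T_m$ in order, with $m$ fixed. Let $F_k$ be the function $F$ at the end of task $k$, and let $F_0=0$. During task $k$ the predictor and the dynamics are
$$f=\frac{F-\omega F_{k-1}}{\gamma_k},\qquad 
\frac{da}{dt}=\gamma_k\sum_{\mu\in\mathcal T_k}\Delta_\mu\phi(h_\mu),\qquad
\frac{dw}{dt}=\gamma_k\,a\sum_{\mu\in\mathcal T_k}\Delta_\mu\phi'(h_\mu)\frac{x_\mu}{\sqrt D},\tag{1}$$
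with $h_\mu=w\cdot x_\mu/\sqrt D$ and $\Delta_\mu=y_\mu-f(x_\mu)$.

These are the single-site equations of Lauditi et al. for the squared loss. Their main text *carries over* the output ($\omega=0$), and their Appendix B *resets* it at the task switch ($\omega=1$). We treat both conventions.

A task ends when its root-mean-square training error is first at most $\eta$. The value $\eta=0$ means that each task is trained for infinite time.

### 2.1 Assumptions

Let $G\sim\mathcal N(0,1)$.

**(A1) Activation.** $\phi$ is $C^2$ with $\phi',\phi''$ bounded, $\mathbb E\phi(G)=0$ and $\mathbb E\phi'(G)=1$. It is nonlinear, so
$$\tau:=\operatorname{Var}\phi'(G)>0 .$$

**(A2) Data.** Samples are independent, with $x\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, $\operatorname{tr}\Sigma=D$ and $\|\Sigma\|$ bounded. Task $k$ has $P_k$ samples, and $P_k/D\to\nu_k\in(0,\infty)$. Its label depends on $x$ only through $z=\beta_k\cdot x$, where $\beta_k^\top\Sigma\beta_k=1$. The conditional law of $y$ given $z$ does not depend on $D$, and $\mathbb Ey=0$, $0<\mathbb Ey^4<\infty$.

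**(A3) Richness.** $\gamma_1\sqrt D\to\infty$, $\gamma_1/\sqrt D\to0$, and $\gamma_k=\rho_k\gamma_1$ with fixed $\rho_k>0$.

Any nonzero value of $\mathbb E\phi'(G)$ can be absorbed into the strengths and the unit of time. Thus (A1) covers tanh and erf, and it covers softplus and GELU after their means are subtracted.

### 2.2 Solving the Multi-Stage Gradient Flow

Let $X_k$ have rows $x_\mu^\top/\sqrt D$ for $\mu\in\mathcal T_k$, and let $y_k$ be the label vector. Set $V_0=0$ and
$$M_k=X_kX_k^\top+\tau I,\qquad R_k=I-X_k^\top M_k^{-1}X_k,\qquad Y_k=\rho_k\frac{y_k}{\sqrt D}+\omega X_kV_{k-1}.$$
Define $V_1=X_1^\top M_1^{-1}Y_1$ and $N_1=Y_1^\top M_1^{-1}Y_1$. For $k\ge2$, let $c_k$ be the unique positive root of
$$N_{k-1}c^4=\big(N_{k-1}-V_{k-1}^\top(I-R_k)V_{k-1}\big)c^2+Y_k^\top M_k^{-1}Y_k,\tag{2}$$
and set
$$V_k=c_kR_kV_{k-1}+X_k^\top M_k^{-1}Y_k,\qquad N_k=c_k^4N_{k-1}.\tag{3}$$
Equivalently, $V_k$ minimizes $|Y_k-X_kV|^2+\tau|V-c_kV_{k-1}|^2$.

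**Result 1 (Rich training is ridge regression around a rescaled previous predictor).** *Assume (A1)–(A3). There are constants $\eta_0,C>0$ such that, for each $\eta\in(0,\eta_0]$, with probability tending to one every task ends in finite time and, for all $k\le m$,*
$$\Big(\mathbb E_x\Big[\frac{F_k(x)}{\gamma_1}-V_k\cdot x\Big]^2\Big)^{1/2}
+\Big\|\frac{\langle ww^\top\rangle}{\gamma_1\sqrt D}-\frac{V_kV_k^\top}{\sqrt{N_k}}\Big\|
+\Big|\frac{\langle a^2\rangle}{\gamma_1\sqrt D}-\sqrt{N_k}\Big|
\le C\eta+o_{\mathbb P}(1).$$
*Here the weights are those at the end of task $k$, and $N_k$ is bounded above and away from zero.*

*If also $\inf\phi'>0$, then $\eta=0$ is allowed. With probability tending to one, the weights converge in mean square on each task, the training error tends to zero, and the same bound holds.*

This regime is not lazy. The second moment of the readout grows from $1$ to order $\gamma_1\sqrt D$, and the weight covariance acquires a spike of that order. The predictor is nevertheless linear to leading order. In particular, whatever the source task, full fine-tuning in this window learns no nonlinear component of the target.

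The proof, in Appendices A–C, rests on a separation of scales. Each neuron moves a distance of order $(\gamma_1\sqrt D)^{1/2}$, which is large compared with its initial readout and small compared with $|w_0|\approx\sqrt D$. An exponential instability first synchronizes the neurons up to a scalar amplitude, while most gates $\phi'(h_\mu)$ stay close to their initial values. The ensemble then follows one balanced linear flow in the geometry of the first-layer tangent kernel. The main difficulties are to control the instability over a diverging time, and to handle the few samples whose gates might move.

### 2.3 Averaging over Both Datasets

Now take $m=2$ and $\Sigma=I$, and write $\alpha=\beta_1\cdot\beta_2$ and $\rho=\gamma_2/\gamma_1$. Suppose both tasks have a linear component, normalized so that $\mathbb E[yz]=1$. Write $\mathbb Ey^2=1+\sigma_k^2$, so that $\sigma_k^2$ includes both label noise and the nonlinear part of the teacher.

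Let $\kappa_k\in(0,1)$ solve $(1-\kappa_k)(\tau+\kappa_k)=\nu_k\kappa_k$, and define
$$p_k=\frac{\kappa_k^2(\kappa_k+\tau)}{\kappa_k^2+\tau},\qquad
Q_k=(1-\kappa_k)\frac{\kappa_k^2+\tau(1-\kappa_k)+\sigma_k^2\kappa_k}{\kappa_k^2+\tau},\qquad
H_k=(1-\kappa_k)\Big(1+\frac{\sigma_k^2}{\kappa_k}\Big),$$
$$W=(1-\kappa_2)Q_1,\qquad B=\alpha(1-\kappa_1)(1-\kappa_2),\qquad \theta_\star=\frac{\alpha(1-\kappa_1)}{Q_1}.$$

**Result 2 (The jointly rich learning curve depends on richness only through $\gamma_2/\gamma_1$).** *In this setting, under the hypotheses of Result 1, let $c$ be the positive root of*
$$H_1c^4-(H_1-W)c^2=\rho^2H_2+\omega(W+2\rho B),\tag{4}$$
*and let $\theta=(c-\omega)/\rho$. Up to an error $O(\eta)+o_{\mathbb P}(1)$, the final test loss $\mathbb E(y-f(x))^2$ on $\mathcal T_2$ is*
$$\boxed{\ \mathcal L=\mathcal L_0+p_2Q_1\,\theta\,(\theta-2\theta_\star),\qquad 
\mathcal L_0=\frac{(\kappa_2+\tau)(\kappa_2^2+\sigma_2^2)}{\kappa_2^2+\tau}.\ }\tag{5}$$
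*Up to the same error, $\mathcal L_0$ is the test loss of the network trained on $\mathcal T_2$ alone.*

The number $\theta$ is the weight that fine-tuning gives to the source predictor, and $\theta_\star$ is the best possible weight.

## 3 Transfer Learning Phenomenology

The next two results concern the limit (5), under the assumptions of Result 2. Transfer is *positive* if $\mathcal L<\mathcal L_0$ and *negative* if $\mathcal L>\mathcal L_0$. Proofs are in Appendix D.

### 3.1 Carrying Over the Pretrained Output

**Result 3 (Negative transfer has a sharp richness threshold).** *Let $\omega=0$, and define the decreasing function*
$$\varrho(u)=\Big(\frac{(H_1-W)u^2+H_2}{H_1u^4}\Big)^{1/2},\qquad u>0 .$$

1. *If $\alpha\le0$, transfer is negative for every $\rho$.*
2. *If $\alpha>0$, transfer is positive exactly when $\rho>\varrho(2\theta_\star)$. The unique optimum is $\rho=\varrho(\theta_\star)$, where the gain is $p_2\alpha^2(1-\kappa_1)^2/Q_1$.*
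3. *As $\rho\to0$, the loss diverges like $p_2Q_1(1-W/H_1)\rho^{-2}$.*
4. *With the other parameters fixed, transfer is negative for all small enough $\nu_1$, even if $\alpha=1$.*
5. *As $\nu_1\to\infty$ and $\nu_2\to0$, the threshold in part 2 tends to $1/(2\alpha)$.*

Lauditi et al. identify scarce source data and very rich pretraining as dangers for frozen linear features. Parts 3 and 4 establish both effects for fully trained nonlinear networks. Within the window (A3), pretraining is "too rich" only relative to fine-tuning. Part 5 shows that abundant source data do not guarantee a benefit: at equal strengths, a data-poor target needs alignment above $1/2$.

### 3.2 Resetting the Output

**Result 4 (Feature learning on a data-poor target enlarges the gain).** *Let $\omega=1$ and $\alpha>0$, and put $c_\star=(1+\sqrt5)/2$. The gain $\mathcal L_0-\mathcal L$ tends to zero as $\rho\to\infty$. As $\nu_2\to0$ with the other data parameters fixed,*
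$$\lim_{\rho\to0}(\mathcal L_0-\mathcal L)\asymp\nu_2,\qquad
\max_{\rho>0}(\mathcal L_0-\mathcal L)\sim 2\alpha(1-\kappa_1)\,c_\star^{-5/2}\sqrt{H_2/H_1}\asymp\sqrt{\nu_2}.$$
*Every maximizer satisfies $\rho\sim c_\star^{3/2}\sqrt{H_1/H_2}$.*

Lauditi et al. report, from simulations, that feature learning on the target helps when target data are scarce. Result 4 proves this in our setting and gives the prescription $\gamma_2/\gamma_1\asymp\nu_2^{-1/2}$.

## 4 Discussion and Conclusion

Across a window that contains $\mu$P, jointly rich transfer in a nonlinear two-layer network has an exact description. The activation enters through one number, $\tau$, and the strengths enter through their ratio.

The result has definite limits. It excludes ReLU and activations with nonzero Gaussian mean. For activations whose derivative is not bounded away from zero, it covers each small fixed tolerance but not infinite training time. It determines the weight covariance only to leading order, which does not fix the loss of a readout trained on frozen features. It does not treat the endpoints $\gamma\asymp D^{\pm1/2}$ or deeper networks. At the upper endpoint the gates should move by order one, so that is where we expect transfer of nonlinear structure under full fine-tuning to begin.

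## References

- N. Anguita, F. Locatello, A. Saxe, M. Mondelli, F. Mancini, S. Lippl, C. Dominé. A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062, 2026.
- A. Atanasov, B. Bordelon, C. Pehlevan. Neural networks as kernel learners: the silent alignment effect. ICLR, 2022.
- S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.
- J. Ba et al. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS, 2022.
- E. Boursier, N. Flammarion. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.
- M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.
- Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.
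- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- H. Cui et al. Asymptotics of feature learning in two-layer networks after one gradient-step. ICML, 2024.
- E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. Ann. Statist. 46, 2018.
- N. El Karoui. The spectrum of kernel random matrices. Ann. Statist. 38, 2010.
- W. Hu, L. Xiao, B. Adlam, J. Pennington. The surprising simplicity of the early-time learning dynamics of neural networks. NeurIPS, 2020.
- A. Ingrosso, R. Pacelli, P. Rotondo, F. Gerace. Statistical mechanics of transfer learning in fully connected networks in the proportional limit. Phys. Rev. Lett. 134, 2025.
- C. Lauditi, B. Bordelon, C. Pehlevan. Transfer learning in infinite width feature learning networks. arXiv:2507.04448, 2025.
- B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767, 2026.
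- A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. Ann. Statist. 50, 2022.
- G. Shachaf, A. Brutzkus, A. Globerson. A theoretical analysis of fine-tuning with linear teachers. NeurIPS, 2021.

## Appendix A. Rescaled Dynamics and Static Estimates

We write $|\cdot|$, $|\cdot|_4$, $|\cdot|_\infty$ for vector norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm over neurons. The symbol $\circ$ is the entrywise product. Unspecified positive constants $c,C$ do not depend on $D$. Bounds hold with probability tending to one over the data, and $o(1)$ means convergence to zero in probability over the data.

A neuron variable is *tame* if its $L^p$ norm is at most $C_p$ for every finite $p$. A tame variable that tends to zero in measure over neurons does so in every $L^p$. We use Gaussian concentration for Lipschitz functions and the Gaussian Poincaré inequality throughout.

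### A.1 Rescaling

Add a block $\mathcal T_0$ of $D$ independent inputs that is never trained on. Let $X\in\mathbb R^{P\times D}$ stack the rows $X_\mu=x_\mu^\top/\sqrt D$ of all blocks, and put $K=XX^\top$ and $M=K+\tau I$. Vectors indexed by one block are extended by zero, and $\Pi_k$ is the coordinate projection on block $k$. Set
$$\Gamma=\gamma_1\sqrt D,\quad \varepsilon=\Gamma^{-1/2},\quad s=\Gamma t,\quad Z=(b,v)=\varepsilon\,(a,\,w-w_0),\quad \mathsf F=\big(F(x_\mu)/\Gamma\big)_\mu .$$
By (A3), $1\ll\Gamma\ll D$.

Let $h_0=Xw_0$, $h=h_0+Xv/\varepsilon$ and $\xi=\phi(h_0)$. Define the gate vectors
$$g_0=\phi'(h_0),\qquad g=\phi'(h),\qquad \tilde g=\int_0^1\phi'\big(h_0+u(h-h_0)\big)\,du .$$
Let $J_0,J,\tilde J$ be $X$ with its rows multiplied by these gates. All three have norm at most $C\|X\|$, and $\varepsilon\phi(h)=\varepsilon\xi+\tilde Jv$. With dots denoting $d/ds$, equation (1) becomes exactly
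$$\dot Z=LZ+(\varepsilon\,\xi\cdot r,\,0),\qquad L(b,v)=\big(v\cdot\tilde J^\top r,\ b\,J^\top r\big),\tag{6}$$
$$\mathsf F=\varepsilon\langle b\xi\rangle+\langle b\tilde Jv\rangle,\qquad r=\rho_ky_k/\sqrt D+\Pi_k(\omega\mathsf F_{k-1}-\mathsf F).\tag{7}$$
Along a trajectory we regard $L(s)$ as a linear operator, with propagator $U(s,s')$. Differentiating $\mathsf F=\varepsilon\langle b\phi(h)\rangle$ gives
$$\dot r=-\Pi_k\big(\varepsilon^2\langle\phi(h)\phi(h)^\top\rangle+\langle b^2JJ^\top\rangle\big)r,\tag{8}$$
so $|r|$ is nonincreasing within a task.

The flow is well posed for each fixed $D$. For a prescribed continuous $r$, the neuron equation has linear growth. On a bounded time interval its solution is locally Lipschitz in $r$, with a constant at most exponential in $|a_0|+|w_0|$, which is integrable. Picard iteration on $r$, together with (8), gives a unique global solution.

### A.2 The Data

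Let $\Theta=\langle J_0J_0^\top\rangle=K\circ\langle g_0g_0^\top\rangle$.

**Lemma 1.**

(a) *$\|X\|\le C$ and $\sum_\mu(|X_\mu|-1)^2\le C$. For any $n=o(D)$, $\max_{|S|\le n}\|K_{SS}-I\|=o(1)$.*

(b) *$\|\Theta-M-e_D\mathbf 1\mathbf 1^\top/D\|=o(1)$ for some bounded scalars $e_D$.*

(c) *$\langle g_0g_0^\top\rangle\succeq cI$.*

*Proof.* The first bound is the standard estimate for Gaussian matrices. The second follows from Chebyshev's inequality, since the variables $\sqrt D(|X_\mu|^2-1)$ are independent with bounded moments. For a fixed unit vector $u$ we have $X^\top u\sim\mathcal N(0,\Sigma/D)$, so $|u^\top Ku-1|>\delta$ has probability at most $2e^{-c\delta^2D}$ for $\delta\le1$. A net of the $n$-sparse unit vectors has size $(CP/n)^n=e^{o(D)}$. This proves (a).

Let $\bar K$ be the correlation matrix of $K$. The Hermite expansion gives
$$\langle g_0g_0^\top\rangle=\sum_{j\ge0}\operatorname{diag}(d_j)\,\bar K^{\circ j}\operatorname{diag}(d_j),$$
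where $d_{j,\mu}$ is the $j$-th normalized Hermite coefficient of $\phi'(|X_\mu|\,\cdot)$. For fixed $j$ these converge, uniformly in $\mu$, to the coefficient $\bar d_j$ of $\phi'$, and $\bar d_0=1$. Also $\sum_{\mu\ne\mu'}K_{\mu\mu'}^6=o(1)$, because each term has expectation $O(D^{-3})$.

Hence, up to $o(1)$ in operator norm, the terms $j=0$, $j=1$ and $j\ge2$ contribute $K$, $\bar d_1^2K\circ K$ and $(\tau-\bar d_1^2)I$ to $\Theta$. Theorem 2.1 of El Karoui (2010), applied to the kernel function $u\mapsto u^2$, states that under (A2)
$$\big\|K\circ K-I-D^{-2}\operatorname{tr}(\Sigma^2)\mathbf 1\mathbf 1^\top\big\|=o(1).$$
This gives (b).

The function $\phi'$ is bounded and nonconstant, so $\bar d_j\neq0$ for some $j\ge3$. For that $j$ we have $\|\bar K^{\circ j}-I\|=o(1)$. All other terms of the expansion are positive semidefinite, which gives (c). ∎

Define the norm
$$|u|_*=\inf_{u=u'+u''}\big(\Gamma^{1/4}|u'|_4+|u''|\big),\qquad\text{so that}\quad |u|_\infty\le|u|_*\le|u| .$$
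Call a vector $u$ *diffuse* if $|u|\le C$ and
$$|u|_*+|Ku|_*+|\Theta u-Mu|=o(1).$$
Call a function $u(X,y)\in\mathbb R^P$ of the data *equivariant* if $u(OX,y)=Ou(X,y)$ for every block-diagonal orthogonal $O$ that fixes the label vectors.

**Lemma 2.** *A bounded equivariant vector is diffuse.*

*Proof.* Condition on the vectors $z_k,y_k$ of indices and labels. Let $\mathcal E_k$ be their span, and let $\mathcal E_0=\{0\}$. The conditional law of $X$ is invariant under block rotations that fix each $\mathcal E_k$ pointwise. Therefore the component of $\Pi_ku$ orthogonal to $\mathcal E_k$ has a uniformly distributed direction $e$. It satisfies $\mathbb E|e|_4^4\le C/D$ and $\mathbb E(\mathbf 1\cdot e)^2\le C$.

By the law of large numbers, every unit vector $e\in\mathcal E_k$ is a combination of $z_k/\sqrt D$ and $y_k/\sqrt D$ with bounded coefficients. The moment assumptions give $|e|_4^4\le C/D$ and $\mathbf 1\cdot e=o(\sqrt D)$.

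Since $\Gamma=o(D)$, we obtain $|u|_*=o(1)$ and $\mathbf 1\cdot u=o(\sqrt D)$. Lemma 1(b) gives $|\Theta u-Mu|=o(1)$. The vector $Ku$ is also bounded and equivariant, so $|Ku|_*=o(1)$. ∎

### A.3 The Neurons

**Lemma 3.**

(a) *For $u$ independent of the neuron, $\|u\cdot\xi\|_p\le C_p|u|$. Consequently $|\langle b\xi\rangle|\le C\|b\|_2$.*

(b) *For every neuron and every $u$, both $|(g-g_0)\circ u|$ and $|(\tilde g-g_0)\circ u|$ are at most*
$$C\min\big\{|v|^{1/2}\Gamma^{1/4}|u|_4,\ (1+|v|^{1/2})|u|_*\big\}.$$

(c) *If $q$ is diffuse, then*
$$\big\|\,|XJ_0^\top q|_*\big\|_4=o(1),\qquad \sup_{|u|=1}\|u^\top J_0J_0^\top q-u^\top Mq\|_2=o(1).$$

*Proof.* (a) The function $u\cdot\xi$ is $C|u|$-Lipschitz in $w_0$. Since $\phi$ is centered, $|\langle\xi_\mu\rangle|\le C\big||X_\mu|-1\big|$. Lemma 1(a) then bounds the mean by $C|u|$. The second claim follows by duality.

(b) We have $|g-g_0|_\infty\le C$ and $|g-g_0|\le C\sqrt\Gamma|v|$. Hence $|g-g_0|_4\le C\Gamma^{1/4}|v|^{1/2}$, and Hölder's inequality gives the first bound. For the second, apply the first to $u'$ and use boundedness of the gates on $u''$. The same argument applies to $\tilde g$.

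(c) Write $q=q'+q''$ with $\Gamma^{1/4}|q'|_4+|q''|=o(1)$. Recall that $d_0=\langle g_0\rangle$ satisfies $|d_0-\mathbf 1|_\infty=o(1)$. Then
$$XJ_0^\top q=Kq+\chi+K\big((d_0-\mathbf 1)\circ q'+(g_0-\mathbf 1)\circ q''\big),\qquad \chi=K\big((g_0-d_0)\circ q'\big).$$
The last term has Euclidean norm $o(1)$. Each $\chi_\mu$ is centered and is $C|K_\mu\circ q'|$-Lipschitz in $w_0$, where $K_\mu$ is row $\mu$ of $K$. By Cauchy–Schwarz,
$$\langle|\chi|_4^4\rangle\le C\sum_\mu\Big(\sum_{\mu'}K_{\mu\mu'}^2(q'_{\mu'})^2\Big)^2\le C\|K\|^4|q'|_4^4 .$$
This proves the first claim.

The gradient of $u^\top J_0J_0^\top q$ in $w_0$ is
$$X^\top\big[\phi''(h_0)\circ(u\circ XJ_0^\top q+q\circ XJ_0^\top u)\big].$$
Its norm is at most $C|u|(|XJ_0^\top q|_\infty+|q|_\infty)$. The Poincaré inequality shows that the variance is $o(1)$, uniformly in unit $u$. The mean is $u^\top\Theta q=u^\top Mq+o(1)$. ∎

Equation (6) and Lemma 3(a) give the crude bounds
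$$\|L\|\le C|r|,\qquad \|\dot Z\|_p\le C_p|r|\,(\|Z\|_p+\varepsilon).\tag{9}$$

We compare the network with *synchronized states*
$$Z^\circ=\zeta\,(A,\ J_0^\top q).\tag{10}$$
Here $A\in\mathbb R$ and $q\in\mathbb R^P$ are shared by all neurons, and $\zeta$ is a tame scalar with $\langle\zeta^2\rangle=1$.

**Lemma 4.** *If $Z$ is tame, $A$ is bounded and $q$ is diffuse, then*
$$|\mathsf F-AMq|\le C(\|Z\|_2+\|Z^\circ\|_2)\,\|Z-Z^\circ\|_2+o(1).$$

*Proof.* The first term of $\mathsf F$ in (7) is $O(\varepsilon)$. In the second, keep $\tilde J$ fixed and replace $(b,v)$ by $Z^\circ$. This costs the stated product and leaves $A\langle\zeta^2\,\tilde g\circ XJ_0^\top q\rangle$. By Lemma 3(b,c), replacing $\tilde g$ by $g_0$ costs at most
$$C\big\langle\zeta^2(1+|v|^{1/2})\,|XJ_0^\top q|_*\big\rangle=o(1).$$
Finally, test $\langle\zeta^2(J_0J_0^\top q-Mq)\rangle$ against a unit vector. Cauchy–Schwarz and Lemma 3(c) show that it is $o(1)$. ∎

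## Appendix B. The Reduced Flow

Let $\lambda=(Y_1^\top MY_1)^{1/2}$, which is bounded above and away from zero. For small $\iota>0$, start from $(A,q)=\iota(1,Y_1/\lambda)$. On task $k$, solve
$$\dot A=q^\top Mr^\circ,\qquad \dot q=Ar^\circ,\qquad r^\circ=Y_k^\circ-\Pi_kAMq .\tag{11}$$
The target $Y_k^\circ$ is $\rho_ky_k/\sqrt D$ plus $\omega$ times the value of $\Pi_kAMq$ at the start of the task. The task ends when $|r^\circ|\le\eta\rho_k\sqrt{P_k/D}$, or at infinite time if $\eta=0$. This is the network's stopping rule in rescaled units.

**Lemma 5.** *There is a constant $\iota_1>0$ such that the following hold uniformly in small $\iota$ and $\eta$. Parts (a) and (b) also hold if the current task is continued past its end.*

(a) *$A^2=q^\top Mq$, $0<A\le C$ and $|r^\circ|\le C$. On the first task, $A\le C\iota e^{\lambda s}$.*

(b) *On the first task once $\iota e^{\lambda s}\ge\iota_1$, and throughout later tasks, $A\ge c$ and $\frac d{ds}|r^\circ|\le-c|r^\circ|$. The first task does not end before that time.*

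(c) *At the end of task $k$, $|AX^\top q-V_k|+|A^4-N_k|\le C\eta$.*

*Proof.* Differentiation shows that $A^2-q^\top Mq$ is conserved. It starts at zero, so $|A|\asymp|q|$. Moreover
$$\dot r^\circ=-\Pi_k\big(A^2M+Mqq^\top M\big)r^\circ,\qquad\text{so}\qquad \tfrac d{ds}|r^\circ|\le-\tau A^2|r^\circ| .\tag{12}$$

During task $k$, write $q=q_{\rm old}+\Pi_kq$. The part $q_{\rm old}$ is constant, and it is bounded by induction. By (12), $|A|\,|\Pi_kMq|\le C$. We also have $|A|\ge\sqrt\tau|\Pi_kq|$ and $|\Pi_kMq|\ge\tau|\Pi_kq|-C$. These three inequalities bound $q$ and $A$.

On the first task $|\dot A|\le|A|(\lambda+CA^2)$, so $A$ stays positive and $\frac d{ds}(A^{-2}e^{2\lambda s})\ge-Ce^{2\lambda s}$. Thus $A\le2\iota e^{\lambda s}$ while $\iota e^{\lambda s}\le\iota_1$, if $\iota_1$ is small. Together with $A\le C$, this gives the growth bound in (a).

The quantity $A_+=A+q^\top MY_1/\lambda$ satisfies
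$$A_+\le2A,\qquad A_+(0)=2\iota,\qquad \dot A_+=\lambda A_++O(A^3).$$
After decreasing $\iota_1$, we get $A\ge\iota e^{\lambda s}/2$ on the same interval. There $|r^\circ|\ge|Y_1|-C\iota_1^2$, so the task has not ended. From the end of that interval onward, (12) gives $|r^\circ|\le(1-c)|Y_1|$ for all small $\iota$. Hence $CA^2\ge|AMq|\ge c|Y_1|$.

On later tasks $A^2\ge\tau|q_{\rm old}|^2\ge c$, so $A$ stays positive. This proves (a) and (b). In particular, the flow converges when $\eta=0$.

For (c), put $u=Aq$, $V=X^\top u$ and $N=u^\top Mu=A^4$. At the end of the first task $M_1u=Y_1-r^\circ$, as required.

For $k\ge2$, use a minus sign for values at the start of the task. Put $\hat c=A/A_-$ and $\hat Y=Y_k^\circ-r^\circ$. The old coordinates of $q$ are unchanged, so $u=\hat cu_-+u'$ with $u'$ supported on $\mathcal T_k$. The identity $\Pi_kMu=\hat Y$ gives $u'=M_k^{-1}(\hat Y-\hat cX_kV_-)$. Therefore
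$$V=\hat cR_kV_-+X_k^\top M_k^{-1}\hat Y,\qquad 
\hat c^4N_-=N=\hat c^2\big(N_--V_-^\top(I-R_k)V_-\big)+\hat Y^\top M_k^{-1}\hat Y .$$
These are (2) and (3) with labels perturbed by $O(\eta)$, and they are exactly (2) and (3) when $\eta=0$. The coefficient of $\hat c^2$ is at least $N_--|V_-|^2=\tau|u_-|^2\ge c$. So the positive root is unique and is Lipschitz in the coefficients. Induction on $k$ gives (c). ∎

The reduced flow and its stopping rule commute with the rotations in Lemma 2. Hence $q$ is diffuse at the end of each task. Likewise $q$ and $r^\circ$ are diffuse at each fixed time after the start of a task. Both are Lipschitz in time in the Euclidean norm, so a finite net makes this uniform on bounded intervals.

## Appendix C. Proof of Result 1

### C.1 Escape from the Random Initialization

In this subsection $Y=Y_1$. Put $j_0=J_0^\top Y$, $\lambda_w=|j_0|$ and $\bar\lambda=\langle\lambda_w\rangle$. Since $|Y|_4\le CD^{-1/4}$, the variable $\lambda_w$ is $CD^{-1/4}$-Lipschitz in $w_0$. The vector $Y$ is diffuse, so $\bar\lambda=\lambda+o(1)$. Moreover, for any constant $C$,
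$$\exp\big(C|\lambda_w-\bar\lambda|\log D\big)\ \text{ is tame and tends to }1\text{ in measure}.\tag{13}$$
Define
$$\zeta_0=a_0+\xi\cdot Y/\bar\lambda,\qquad \zeta=\zeta_0/\|\zeta_0\|_2,\qquad \ell(s)=\tfrac12\|\zeta_0\|_2\,\varepsilon e^{\bar\lambda s}.$$
Independence of $a_0$ and $\xi$ gives $\|\zeta_0\|_2\ge1$. By Lemma 3(a), $\zeta_0$ and $\zeta$ are tame. We use this $\zeta$ in (10) for all tasks.

**Lemma 6.** *There are a constant $\iota_0\in(0,1]$ and a tame $\Lambda$ such that, for $s'\le s$ with $\ell(s)\le\iota_0$,*
$$|Z(s)|\le\Lambda\ell(s),\qquad \|U(s,s')\|\le\Lambda\,\ell(s)/\ell(s'),\qquad |\mathsf F(s)|\le C\ell(s)^2 .\tag{14}$$
*For fixed $\iota\le\iota_0$, at the time $s_0$ with $\ell(s_0)=\iota$,*
$$\big\|Z(s_0)-\iota\zeta\,(1,J_0^\top Y/\lambda)\big\|_4\le C\iota^{3/2}+o(1).\tag{15}$$

*Proof.* Work on the maximal interval $[0,\bar s]$ on which $\ell\le\iota_0$ and $\int_0^s|\mathsf F|\le1$. Its length is $O(\log D)$. The constants below do not depend on $\iota_0$.

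Let $L_0(b,v)=(j_0\cdot v,\,bj_0)$, which has norm $\lambda_w$. Since $r=Y-\Pi_1\mathsf F$, Lemma 3(b) and boundedness of the gates give
$$\|L-L_0\|\le C|\mathsf F|+C\min(1,|v|^{1/2}).\tag{16}$$
Set
$$\mathcal I(s)=\int_0^s\min(1,|v|^{1/2}),\qquad 
\Lambda_0=e^{|\lambda_w-\bar\lambda|\bar s}\Big(1+|a_0|+\int_0^{\bar s}e^{-\bar\lambda s}|\xi\cdot r(s)|\,ds\Big).$$
The variable $\Lambda_0$ is tame by (13), Lemma 3(a) and $|r|\le|Y|$. Equation (16) and Duhamel's formula give
$$\|U(s,s')\|\le C\Lambda_0e^{C\mathcal I(s)}\frac{\ell(s)}{\ell(s')},\qquad |Z(s)|\le C\Lambda_0e^{C\mathcal I(s)}\ell(s).$$

We bound $\mathcal I$ for each neuron separately. While $\mathcal I\le1$, the second inequality gives $\mathcal I(s)\le C(\Lambda_0\ell(s))^{1/2}$. So $\mathcal I\le1$ as long as $\Lambda_0\ell\le c$. The time remaining after that is at most $\bar\lambda^{-1}\log(\Lambda_0/c)$, and $\dot{\mathcal I}\le1$. Hence $\mathcal I\le C+C\log\Lambda_0$. This gives the first two bounds in (14) with $\Lambda=C\Lambda_0^C$.

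Equation (7) and $\varepsilon\le2\ell$ give the third bound. Then $\int_0^{\bar s}|\mathsf F|\le C\iota_0^2<1$ for small $\iota_0$, so the interval extends to $\ell=\iota_0$. For small $\iota_0$ and $\eta_0$, the first task has not ended by then.

For (15), let $Z^{\rm lin}$ solve $\dot Z^{\rm lin}=L_0Z^{\rm lin}+(\varepsilon\xi\cdot Y,0)$ from $Z(0)$. The difference $Z-Z^{\rm lin}$ has generator $L_0$ and forcing
$$(L-L_0)Z+(\varepsilon\,\xi\cdot(r-Y),\,0).$$
By (14) and (16), this forcing is $O(\ell^{3/2})$ in every $L^p$. Using (13),
$$\|Z(s_0)-Z^{\rm lin}(s_0)\|_4\le C\iota\int_0^{s_0}\ell^{1/2}\le C\iota^{3/2}.$$
The linear solution is explicit:
$$b^{\rm lin}=\varepsilon\Big(a_0\cosh\lambda_ws+\xi\cdot Y\,\frac{\sinh\lambda_ws}{\lambda_w}\Big),\qquad v^{\rm lin}=j_0\int_0^sb^{\rm lin}.$$
We have $s_0\to\infty$ and $s_0=O(\log D)$. By (13), $Z^{\rm lin}(s_0)-\iota\zeta(1,j_0/\lambda)$ is tame and tends to zero in measure. This proves (15). ∎

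### C.2 Tracking the Reduced Flow

**Lemma 7.** *Suppose the network and the reduced flow train on the same task, with targets that differ by $o(1)$, over an interval $[s_0,s_1]$ of bounded length. Suppose $q$ and $r^\circ$ are uniformly diffuse there. Let $\ell\le1$ be any weight bounded away from zero such that*
$$\|U(s,s')\|\le\Lambda\frac{\ell(s)}{\ell(s')},\qquad |Z|\le\Lambda\ell,\qquad A\le C_0\ell,\qquad \int_{s_0}^{s_1}\ell^2\le C_0,$$
*with $\Lambda$ tame. Then $E=Z-Z^\circ$ satisfies*
$$\sup_{[s_0,s_1]}\frac{\|E\|_2}{\ell}\le C\,\frac{\|E(s_0)\|_4}{\ell(s_0)}+o(1).$$
*The constant $C$ depends on $C_0$ and the moments of $\Lambda$, but not on the length of the interval or on $\inf\ell$.*

*Proof.* Lemma 4 gives $|r-r^\circ|\le C\ell\|E\|_2+o(1)$. From (6) and (11), $\dot E=LE+\mathcal D$, where
$$\mathcal D=\Big(\varepsilon\,\xi\cdot r+\zeta\big[q^\top J_0\tilde J^\top r-q^\top Mr^\circ\big],\ \ \zeta A\big[J^\top r-J_0^\top r^\circ\big]\Big).$$
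We estimate $\mathcal D$ in $L^4$.

- The term $\varepsilon\,\xi\cdot r$ is $o(1)$ by Lemma 3(a).
- Replacing $r$ by $r^\circ$ in the brackets costs $C\ell|r-r^\circ|$.
- Replacing $J$ and $\tilde J$ by $J_0$ then costs $o(1)$, by Lemma 3(b) and $|r^\circ|_*=o(1)$.
- What remains is $\zeta(q^\top J_0J_0^\top r^\circ-q^\top Mr^\circ)$. It is tame, and it tends to zero by Lemma 3(c).

Thus $\|\mathcal D\|_4\le C\ell^2\|E\|_2+o(1)$. Duhamel's formula and Hölder's inequality give
$$\frac{\|E(s)\|_2}{\ell(s)}\le C\frac{\|E(s_0)\|_4}{\ell(s_0)}+C\int_{s_0}^s\ell^2\,\frac{\|E\|_2}{\ell}+o(1).$$
Grönwall's inequality finishes the proof. ∎

### C.3 Positive Tolerance

We prove by induction that
$$Z\text{ is tame and }\|Z-Z^\circ\|_2=o(1)\quad\text{at the end of each task}.\tag{17}$$
Each system is evaluated at its own stopping time. When comparing them, we continue both on the current task past those times.

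*First task.* Fix a small $\iota$ and start the reduced flow at the time $s_0$ of Lemma 6. Let $s_e$ be the time at which $\ell=\iota_0$, and fix $T$. Apply Lemma 7 on $[s_0,s_e+T]$ with the weight $\min(\ell,\iota_0)$.

The hypotheses on $U$ and $Z$ follow from (14) before $s_e$ and from (9) after it. The hypothesis on $A$ follows from Lemma 5(a), since $(\lambda-\bar\lambda)(s-s_0)=o(1)$ for fixed $\iota$. The constants depend on $T$ but not on $\iota$. By (15) and Lemma 4,
$$\sup_{[s_0,\,s_e+T]}\big(\|Z-Z^\circ\|_2+|r-r^\circ|\big)\le C_T\,\iota^{1/2}+o(1).$$
A diagonal argument gives a deterministic sequence $\iota=\iota_D\to0$ for which the left side is $o(1)$ for every fixed $T$. We use this sequence from now on. It preserves the equivariance of the reduced flow.

By Lemma 5(b), $|r^\circ|$ reaches the tolerance by time $s_e+O_\eta(1)$, and it crosses that level at a speed bounded away from zero. Since $|r|$ is monotone and within $o(1)$ of $|r^\circ|$, the two stopping times differ by $o(1)$. Equation (9) now gives (17).

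*Later tasks.* By (17) and Lemma 4, the two targets differ by $o(1)$ and the initial residual is bounded. By tameness, the initial error is $o(1)$ in $L^4$. Equation (9) verifies the hypotheses of Lemma 7 with $\ell\equiv1$ on any bounded interval. The same comparison of stopping times gives (17). If the reduced flow starts within tolerance, this comparison shows that the network stops after time $o(1)$.

### C.4 Zero Tolerance

Mean-square control of the weights allows the gates of a few samples to change completely. The next lemma shows that this cannot stall training when $\inf\phi'>0$.

**Lemma 8.** *Suppose $\inf\phi'>0$, and fix $c_1,C_1>0$. There is $c>0$ such that $\langle b^2JJ^\top\rangle\succeq cI$ for every state with $\|b\|_2\ge c_1$ and $\|Z\|_4\le C_1$.*

*Proof.* Choose $n$ with $\Gamma\ll n\ll D$. Split a unit vector as $u=u_1+u_2$, where $u_1$ keeps its $n$ largest coordinates in absolute value, indexed by $S$. Then $|u_2|_\infty\le n^{-1/2}$. For every neuron, Lemma 1(a) gives
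$$|J^\top u|\ge\tfrac12(\inf\phi')|u_1|-C|u_2|.\tag{18}$$

Let $\Pi$ project $\mathbb R^D$ onto the orthogonal complement of the rows $X_\mu$ with $\mu\in S$. It annihilates $J^\top u_1$. Since $|g-g_0|\le C\sqrt\Gamma|v|$,
$$|J^\top u|\ge|\Pi J_0^\top u_2|-C|v|\sqrt{\Gamma/n}.\tag{19}$$
Lemma 1(a), applied to $S\cup\{\mu\}$, gives $|\Pi X_\mu^\top|^2\ge1/2$ for $\mu\notin S$. By the Schur product theorem and Lemma 1(c),
$$\langle|\Pi J_0^\top u_2|^2\rangle=u_2^\top\big[(X\Pi X^\top)\circ\langle g_0g_0^\top\rangle\big]u_2\ge c|u_2|^2 .$$
The variable $|\Pi J_0^\top u_2|$ is $Cn^{-1/2}$-Lipschitz in $w_0$. So (19) gives $|J^\top u|\ge c|u_2|-o(1)$ outside a set of neurons of measure $o(1)$, uniformly in $u$ and in the state.

Use this bound when $|u_2|$ exceeds a small constant, and use (18) otherwise. Then $|J^\top u|\ge c$ outside the exceptional set. By Cauchy–Schwarz, that set contributes only $o(1)$ to $\langle b^2\rangle$. ∎

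On each task, run the comparison of Section C.3 for time $T$, counted from $s_e$ on the first task. At that time $|r|\le Ce^{-cT}+o(1)$. By Lemma 5, the hypotheses of Lemma 8 hold with a margin that does not depend on $T$.

As long as they continue to hold, (8) makes $|r|$ decay exponentially. Equation (9) then bounds all further motion of $Z$ in $L^4$ by $Ce^{-cT}+o(1)$. For large $T$ this is smaller than the margin, so the hypotheses hold forever.

Thus $r\to0$, and by (9) the state $Z$ converges to a tame limit. The remaining motion of the reduced flow is also at most $Ce^{-cT}$. Letting $D\to\infty$ and then $T\to\infty$ proves (17) for $\eta=0$, and the induction continues.

### C.5 From the State to the Predictor

Consider the end of task $k$, and let $\delta(x)=F_k(x)/\gamma_1-x\cdot AX^\top q$. This function does not depend on $\mathcal T_0$. By (17) and Lemma 4,
$$\frac1D\sum_{\mu\in\mathcal T_0}\delta(x_\mu)^2=|\Pi_0(\mathsf F-AMq)|^2=o(1).$$
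The function $\delta$ is $C$-Lipschitz. Indeed,
$$\nabla F_k(x)/\gamma_1=\big\langle b\,\phi'(w\cdot x/\sqrt D)\,(\varepsilon w_0+v)\big\rangle,$$
and $|\langle\psi w_0\rangle|\le\|\psi\|_2$ for every scalar variable $\psi$. Gaussian concentration gives $\mathbb E_x\delta^4\le C(1+\mathbb E_x\delta^2)^2$. By Chebyshev's inequality, the empirical mean above equals $\mathbb E_x\delta^2+o(1)(1+\mathbb E_x\delta^2)$. Hence $\mathbb E_x\delta^2=o(1)$.

For a unit vector $e\in\mathbb R^D$, the variable $e\cdot J_0^\top q$ has mean $e\cdot X^\top q+o(1)$ and Lipschitz constant $C|q|_\infty=o(1)$. By (17), uniformly in $e$,
$$\Gamma^{-1}\langle(e\cdot w)^2\rangle=(e\cdot X^\top q)^2+o(1),\qquad \Gamma^{-1}\langle a^2\rangle=A^2+o(1).$$
Lemma 5(c) and $c\le A\le C$ turn these statements into Result 1. ∎

## Appendix D. Data Average and Phase Diagram

### D.1 Proof of Result 2

*Reduction to linear labels.* Fix a task, and let $n_k$ be an independent standard Gaussian vector in $\mathbb R^{P_k}$. The normalized Gram matrices of $(z_k,y_k)$ and $(z_k,z_k+\sigma_kn_k)$ have the same limit. So there is an orthogonal $O$, depending only on $(z_k,y_k,n_k)$, such that
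$$Oz_k=z_k,\qquad |Oy_k-z_k-\sigma_kn_k|=o(\sqrt D).$$
The matrix $OX_k$ has the law of $X_k$ and is independent of $n_k$. The recursion (2)–(3) is unchanged by $(X_k,y_k)\mapsto(OX_k,Oy_k)$, and it is Lipschitz in $y_k/\sqrt D$. We may therefore assume that $y_k=z_k+\sigma_kn_k$.

*One task.* This is the standard ridge calculation (Dobriban and Wager, 2018). We have $R_k=\tau(X_k^\top X_k+\tau I)^{-1}$. The Marchenko–Pastur law gives
$$D^{-1}\operatorname{tr}R_k\to\kappa_k,\qquad D^{-1}\operatorname{tr}R_k^2\to\kappa_k-\tau\,\partial_\tau\kappa_k=p_k .$$
The law of $R_k$ is rotation invariant. So for bounded vectors $u,u'$ independent of $X_k$,
$$u^\top R_ku'=\kappa_k\,u\cdot u'+o(1),\qquad u^\top R_k^2u'=p_k\,u\cdot u'+o(1).$$
The ridge estimator is
$$\hat\beta_k=X_k^\top M_k^{-1}y_k/\sqrt D=(I-R_k)\beta_k+e_k,\qquad e_k=\sigma_kX_k^\top M_k^{-1}n_k/\sqrt D .$$
The vector $e_k$ is asymptotically orthogonal to any bounded vector independent of $n_k$, and
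$$|e_k|^2\to\sigma_k^2\frac{\kappa_k-p_k}{\tau}=\frac{\sigma_k^2\kappa_k(1-\kappa_k)}{\kappa_k^2+\tau}.$$
Also $D^{-1}\operatorname{tr}M_k^{-1}\to(\kappa_k+\nu_k-1)/\tau=(1-\kappa_k)/\kappa_k$. It follows that
$$|\hat\beta_k|^2\to Q_k,\qquad y_k^\top M_k^{-1}y_k/D\to H_k,\qquad \hat\beta_1\cdot\beta_2\to\alpha(1-\kappa_1).$$

*Two tasks.* The vector $V_1=\hat\beta_1$ is independent of the second dataset. Hence $V_1^\top(I-R_2)V_1\to W$ and $V_1\cdot\hat\beta_2\to B$, and equation (2) converges to (4). Its positive root is unique and continuous in the coefficients, because
$$H_1-W>H_1-Q_1=\frac{\tau(1-\kappa_1)(\kappa_1^2+\sigma_1^2)}{\kappa_1(\kappa_1^2+\tau)}>0 .$$
By (3), the coefficient vector of the final predictor satisfies
$$\frac{V_2-\omega V_1}{\rho}-\beta_2=R_2(\theta\hat\beta_1-\beta_2)+e_2+o(1).$$
For the original labels, $y-z$ has variance $\sigma_2^2$ and is uncorrelated with $x$. By Result 1, the test loss is therefore, up to $O(\eta)+o(1)$,
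$$\sigma_2^2+p_2\big(1-2\theta\alpha(1-\kappa_1)+\theta^2Q_1\big)+\frac{\sigma_2^2\kappa_2(1-\kappa_2)}{\kappa_2^2+\tau}.$$
This is (5). Applying Result 1 to $\mathcal T_2$ alone gives the same expression with $\theta=0$. ∎

### D.2 Proof of Result 3

Substituting $c=\rho\theta$ in (4) gives $\rho=\varrho(\theta)$. Since $H_1>W$, the function $\varrho$ is a decreasing bijection of $(0,\infty)$. Parts 1 and 2 follow from (5).

As $\rho\to0$, we have $\theta^2\sim(1-W/H_1)\rho^{-2}$, which gives part 3.

As $\nu_1\to0$, we have $\kappa_1\to1$ and $H_1\to0$. Then $\theta^4\ge H_2/(\rho^2H_1)\to\infty$, while $\theta_\star\to\alpha(1+\tau)/(1+\sigma_1^2)$. This gives part 4.

In the limit of part 5, $\kappa_1\to0$ and $\kappa_2\to1$. Hence $\theta_\star\to\alpha$, $W/H_1\to0$ and $H_2/H_1\to0$. So $\varrho(2\theta_\star)\to1/(2\alpha)$. ∎

### D.3 Proof of Result 4

For $\omega=1$, equation (4) factors as
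$$(c^2-1)(H_1c^2+W)=\rho^2H_2+2\rho B .$$
Since $B>0$, we have $c>1$. As $\rho\to\infty$, $c\asymp\sqrt\rho$ and $\theta\to0$. As $\rho\to0$, $\theta\to B/(H_1+W)$. This last value is of order $\nu_2$, because $1-\kappa_2\sim\nu_2/(1+\tau)$. With (5), this proves the two endpoint statements.

Put $\delta=\sqrt{H_2/H_1}\asymp\sqrt{\nu_2}$ and $u=\rho\delta$. Both $W$ and $B$ are $O(\delta^2)$, so
$$(c^2-1)\big(c^2+O(\delta^2)\big)=u\big(u+O(\delta)\big),\qquad 
\frac\theta\delta=\frac{c-1}{u}=\frac{u+O(\delta)}{(c+1)(c^2+O(\delta^2))}.$$
The ratio $\theta/\delta$ is $O(u+\delta)$ for small $u$ and $O(u^{-1/2})$ for large $u$. It therefore converges, uniformly in $u>0$, to
$$\Big(\frac{c_0-1}{c_0^2(c_0+1)}\Big)^{1/2},\qquad\text{where } c_0>1\text{ solves } c_0^4-c_0^2=u^2 .$$
The logarithmic derivative of this expression vanishes only when $c_0^2=c_0+1$. Its unique maximum is thus $c_\star^{-5/2}$, attained at $u=c_\star^{3/2}$.

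Finally $p_2\to1$, so (5) gives
$$\mathcal L_0-\mathcal L=2\alpha(1-\kappa_1)\,\theta\,(1+o(1))$$
uniformly in $\rho$. This yields both the maximal gain and the location of its maximizers. ∎
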